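\documentclass[preprint,10pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newproof{proof}{Proof}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{frontmatter}
\title{On the converse of the group-like law for the nonlinear matrix equations $X\pm A^{H}f(X)^{-1}A=Q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

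\begin{abstract}
Doubling algorithms rest on a group-like law, which places the iterates of a fixed-point map in one finite-dimensional family of rational maps. Chiang proved such a law for $X\pm A^Hf(X)^{-1}A=Q$ when $f$ is a positive multiplicative involution, and asked which other iterations have one. We answer this question for every equation with the plus sign that has a positive definite solution, where $A$ is nonsingular and $f$ is any positive linear operator with $f(I)>0$ that annihilates no nonzero positive semidefinite matrix. The law holds if and only if, after $n^2$ steps, the inverse of the error obeys an affine recursion. This recursion then runs in a Euclidean Jordan algebra, and a power of the iteration eventually coincides with a single Riccati transformation. For bijective $f$ we also treat the minus sign, with $Q>0$, and show for both signs that the $k$th iterate has degree exactly $nd^{k-1}$, where $d=\max_v\rank f(vv^H)$. Thus it cannot be evaluated in $o(k)$ operations unless $f$ is a congruence or a transposed congruence. A similar obstruction is proved for coupled Riccati equations with nonsingular coupling and state matrices and nonzero control terms.
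\end{abstract}

\begin{keyword}
Nonlinear matrix equation \sep Doubling algorithm \sep Flow \sep Positive operator \sep Euclidean Jordan algebra \sep Degree growth
\MSC 15A24 \sep 15A86 \sep 65F45 \sep 17C20
\end{keyword}
\end{frontmatter}

\section{Introduction}
This paper is concerned with the nonlinear matrix equations (NMEs)
\begin{subequations}\label{NME}
\begin{align}
X+A^Hf(X)^{-1}A&=Q,\label{NMEP}\\
X-A^Hf(X)^{-1}A&=Q,\label{NMEM}
\end{align}
\end{subequations}
and with their fixed-point maps $\mathcal F_\pm(X):=Q\mp A^Hf(X)^{-1}A$. Here $A\in\CC^{n\times n}$ is nonsingular and $Q$ belongs to the space $\HH$ of $n\times n$ Hermitian matrices. The operator $f:\HH\to\HH$ is subject to three assumptions:
\begin{itemize}
\item[(a1)] Linearity: $f$ is linear over $\mathbb R$.
\item[(a2)] Positivity: $f(R)\geq0$ for all $R\geq0$.
\item[(a3)] Nondegeneracy: $f(I)>0$, and $f(R)\neq0$ for all nonzero $R\geq0$.
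\end{itemize}
We extend $f$ complex linearly to $\CC^{n\times n}$, so that the conjugate operator on $\HH$ becomes the transpose and $\mathcal F_\pm$ are rational maps. The matrix $A$ can be absorbed into the operator.

\begin{Proposition}\label{reduce}
Let $\Phi(X):=A^{-1}f(X)A^{-H}$ and $\beta(Z):=Q\mp Z^{-1}$.
\begin{itemize}
\item[(1)] $\Phi$ satisfies (a1)--(a3), and $(\beta^{-1}\circ\mathcal F_\pm\circ\beta)(Z)=\Phi(Q)\mp\Phi(Z^{-1})$.
\item[(2)] If $X_*>0$ solves Eq.~\eqref{NMEP}, then $Z_*:=\Phi(X_*)>0$ is a fixed point of the map in (1), and $(X_*-\beta(Z))^{-1}=Z_*(Z_*-Z)^{-1}Z_*-Z_*$.
\end{itemize}
\end{Proposition}
\begin{proof}
Part (1) follows from $\mathcal F_\pm=\beta\circ\Phi$. For part (2), invert the identity $X_*-\beta(Z)=Z^{-1}(Z_*-Z)Z_*^{-1}$.\qed
\end{proof}

We therefore study
\begin{subequations}\label{GNME}
\begin{align}
X&=F_+(X):=Q-\Phi(X^{-1}),\label{GP}\\
X&=F_-(X):=Q+\Phi(X^{-1}),\label{GM}
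\end{align}
\end{subequations}
for any $Q\in\HH$ and any $\Phi$ satisfying (a1)--(a3). This form also contains the equations $X\pm\sum_iA_i^HX^{-1}A_i=Q$ with $\sum_iA_i^HA_i>0$ and $\sum_iA_iA_i^H>0$; see \cite{Vaez} for iterative methods in the two-term case.

When $f$ is the identity, the Sherman Morrison Woodbury formula (SMWF) writes the $k$th iterate of $\mathcal F_+$ as
\begin{align}\label{standard}
Q_k-A_k^H(X-B_k)^{-1}A_k,
\end{align}
and the coefficients with index $i+j$ are rational functions of those with indices $i$ and $j$. This \emph{group-like law} lets one reach step $2^j$ with $j$ updates. It underlies Anderson's doubling algorithm \cite{Anderson}, cyclic reduction \cite{Meini} and the structure-preserving doubling algorithms \cite{LinXu,HLL,Liu}; see \cite{Poloni} for a survey. Chiang \cite{Chiang} extended the law to Eqs.~\eqref{NME} when $f$ is a multiplicative involution, by showing that the second iterate has the form \eqref{standard}. His paper ends with the question of how many iterations obey such a law. Lin and Chiang \cite{LinChiang} then identified associativity of the update as a sufficient condition for acceleration and verified it in several examples. For stochastic Riccati equations, Guo and Liang \cite{GuoLiang} found a doubling recursion whose matrices grow at every step. All of these results construct a law. We know of no earlier result that determines, within a class of nonlinear matrix equations, exactly when one exists.

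A converse should start from a weak definition. We say that a rational map $F$ has a \emph{finite parametrization} if there are polynomials $P(w,X)$ and $q(w,X)$, in finitely many parameters $w$ and the entries of $X$, such that the $k$th iterate satisfies
\[
F^{(k)}(X)=P(w_k,X)/q(w_k,X)
\]
for infinitely many $k$ and suitable $w_k$. Here $q$ is scalar, and nothing is assumed about how $w_k$ is computed. Any doubling scheme that describes the maps $F^{(2^j)}$ by a rational formula of fixed size gives a finite parametrization. The \emph{degree} of a rational map is the least $\delta$ for which it equals $P/q$ with $\deg P,\deg q\leq\delta$. Thus $F$ has a finite parametrization exactly when $\deg F^{(k)}$ is bounded along an infinite set of $k$. This property is not determined by the operator alone.

\begin{example}
Let $\Phi(X)=\tr(X)I$ and let $q_1,\dots,q_n$ be the eigenvalues of $Q$. Then $F_+^{(k)}(X)=Q-w_kI$ for $k\geq1$, where $w_{k+1}=\sum_i(q_i-w_k)^{-1}$. The degree of this scalar recursion is the number of distinct $q_i$. Hence $F_+$ has a finite parametrization if and only if $Q$ is a multiple of $I$.
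\end{example}

Our main result, Theorem~\ref{main}, applies to each equation \eqref{GP} with a positive definite solution $X_*$, including the critical case. It states that $F_+$ has a finite parametrization if and only if the inverse errors $Y_k=(X_*-F_+^{(k)}(X))^{-1}$ satisfy a Stein recursion
\[
Y_k=K+TY_{k+p}T^H,\qquad k\geq n^2,
\]
with constant $p\geq1$, $K\in\HH$ and nonsingular $T$. So the mechanism of \cite{Chiang}, in which a power of the iteration becomes one linear fractional map, is the only possible mechanism in this class. By Proposition~\ref{reduce} the same statement holds for Eq.~\eqref{NMEP}. The difficulty is that $\Phi$ may have a kernel. The iterates then collapse onto an unknown variety, on which poles can merge. We interpolate the iteration by a flow, prove that positivity persists at negative times, and deduce that the variety is a Jordan algebra in suitable coordinates. For bijective $\Phi$ a more direct argument gives the exact degrees for both signs.

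We need some terminology. A rational matrix function $V(t)$ that vanishes at infinity has an expansion $\sum_{i\geq0}M_it^{-i-1}$, whose coefficients are its \emph{moments}. We call $V$ a \emph{positive function} if
\[
V(t)=\sum_j\frac{R_j}{t-t_j},\qquad t_j\in\mathbb R,\quad R_j\geq0 .
\]
A \emph{resolvent} is a function $(tH+Y)^{-1}$ with $H>0$ and $Y\in\HH$; it is a positive function. A \emph{Jordan algebra} will mean a real subspace $\cJ\subseteq\HH$ that contains $I$ and is closed under squaring. It contains every real polynomial in each of its elements, and so it is closed under inversion. A \emph{cone automorphism} of $\cJ$ is a linear bijection that maps the set of positive definite elements of $\cJ$ onto itself. The following facts are classical.

\begin{Lemma}\label{known}
\par\noindent
\begin{itemize}
\item[(1)] \cite{Akhiezer} Let $V$ vanish at infinity and have Hermitian moments and a scalar denominator of degree at most $\nu$. Then $V$ is a positive function if and only if $[M_{i+j}]_{i,j=0}^{\nu-1}\geq0$.
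\item[(2)] \cite{GT} If $\theta(z)$ is rational and $\im\theta(z)\geq0$ for $\im z>0$, then its real poles are simple and have negative semidefinite residues.
\item[(3)] (Skolem--Mahler--Lech \cite{Everest}) If $\gamma_1,\dots,\gamma_r$ are nonzero, no ratio $\gamma_i/\gamma_j$ with $i\neq j$ is a root of unity, and the $p_i$ are nonzero polynomials, then $\sum_ip_i(k)\gamma_i^k$ vanishes for only finitely many integers $k$.
\item[(4)] (Kadison \cite{Kadison}) A positive linear operator $E$ with $E(I)=I$ satisfies $E(Z^2)\geq E(Z)^2$ for $Z\in\HH$.
\item[(5)] \cite[Chapter III]{FK} The group of cone automorphisms of $\cJ$ has finitely many components, and its identity component is generated by the maps $Z\mapsto UZU$ with $0<U\in\cJ$. Hence every cone automorphism has a power that is a congruence.
\item[(6)] \cite{Schneider} The cone automorphisms of $\HH$ are $X\mapsto B^HXB$ and $X\mapsto B^HX^\top B$, with $B$ nonsingular.
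\end{itemize}
\end{Lemma}
In part (1), the recurrence given by the denominator extends semidefiniteness to the infinite Hankel matrix, and Hamburger's theorem is then applied to each scalar function $x^HV(t)x$.

Throughout, $\|\cdot\|$ is the spectral norm, $\rho(\cdot)$ is the spectral radius, and $\im Z=(Z-Z^H)/2i$. A rational map is \emph{regular} at a point if its denominator in lowest terms does not vanish there. Degrees are submultiplicative under composition.

Section~2 describes how one step of the iteration moves the poles of a positive function. Section~3 constructs the flow and proves its positivity. The classification is in Section~4. Exact degrees and lower bounds follow in Section~5, and Section~6 records what remains open.

\section{The motion of the poles based on SMWF}\label{sec:poles}
In Sections 2--4 we assume that Eq.~\eqref{GP} has a solution $X_*>0$, and we write $F:=F_+$. The congruence $X\mapsto X_*^{-1/2}XX_*^{-1/2}$ preserves the form of the equation and the assumptions (a1)--(a3). In the proofs we may therefore take $X_*=I$, so that $Q=I+\Phi(I)$. The map $F$ is order preserving on $\{X\geq I\}$ and sends this set into $\{I\leq X\leq Q\}$. The error $V=I-X$ is transformed by
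\begin{align}\label{G}
\cG(V):=I-F(I-V)=\Phi(\sigma(V)),\qquad \sigma(V):=(I-V)^{-1}-I .
\end{align}
Thus $\cG(0)=0$, and the derivative of $\cG$ at $0$ is $\Phi$.

\begin{Lemma}\label{move}
Let $V$ be a positive function with leading moment $M_0$, and let $C\geq I$. Then $(C-V)^{-1}-C^{-1}$ is a positive function. It has no pole to the left of the smallest pole of $V$, and for each pole $p$ of $V$ it has a pole in $(p,\,p+\|M_0\|\,]$.
\end{Lemma}
\begin{proof}
By factoring the residues we write $V(t)=B^H(tI-\Omega)^{-1}B$, where $\Omega$ is Hermitian, its eigenvalues are the poles of $V$, and none of its eigenvectors lies in $\ker B^H$. SMWF gives
\[
(C-V)^{-1}-C^{-1}=C^{-1}B^H(tI-\Omega')^{-1}BC^{-1},\qquad \Omega':=\Omega+BC^{-1}B^H .
\]
An eigenvector of $\Omega'$ in $\ker B^H$ would be an eigenvector of $\Omega$. Hence the poles of the new function are exactly the eigenvalues of $\Omega'$. Also $\Omega\leq\Omega'\leq\Omega+\|M_0\|I$.

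Let $r$ be the number of eigenvalues of $\Omega$ greater than $p$. The form $\Omega'-pI$ is positive definite on the spectral subspace of $\Omega$ for $[p,\infty)$, so $\Omega'$ has at least $r+1$ eigenvalues greater than $p$. At most $r$ of them exceed $p+\|M_0\|$.\qed
\end{proof}

By (a2) and (a3), $\Phi$ maps a positive function to a positive function with the same poles. Hence $\cG$ preserves positive functions and moves their poles to the right. The next lemma uses the fact that the steps of this motion are summable.

\begin{Lemma}\label{norepeat}
Suppose that $\deg\cG^{(k)}$ is bounded. Let $V_0$ be a resolvent and $V_k:=\cG^{(k)}\circ V_0$. Then no point is a pole of infinitely many $V_k$.
\end{Lemma}
\begin{proof}
\par\noindent
\begin{itemize}
\item[1.] Choose a real $t_0$ to the left of the poles of $V_0$. By Lemma~\ref{move} it lies to the left of the poles of every $V_k$. Put $X_k:=I-V_k$ and $C_k:=X_k(t_0)$. Then $C_0>I$ and $C_k=F^{(k)}(C_0)\geq I$. If $V_k=\sum_jR_j/(t-t_j)$ and $a_j:=t_j-t_0$, then in the variable $u=-1/(t-t_0)$ we have
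\[
X_k=C_k-\sum_j\frac{a_j^{-2}R_j}{u+a_j^{-1}},\qquad \sum_ja_j^{-2}R_j=X_k'(t_0).
\]
Let $\mu_k:=\|X_k'(t_0)\|$. Lemma~\ref{move} shows that, in the variable $u$,
\begin{align}\label{child}
\text{if $p$ is a pole of $X_k$, then $X_{k+1}$ has a pole in $(p,p+\mu_k]$.}
\end{align}

\item[2.] We claim that $\sum_k\mu_k<\infty$. Let $g_k(x):=F^{(k)}(C_0+xI)$. The derivative of $F^{(k)}$ at $C_0$ is a positive operator, so $\mu_k\leq\mu_0\|g_k'(0)\|$. For $k\geq1$, Lemma~\ref{move} and induction give
\[
g_k(x)=F^{(k-1)}(Q)-\sum_j\frac{S_j}{x-x_j},\qquad S_j\geq0 .
\]
Choose $\varepsilon,c>0$ with $C_0-\varepsilon I\geq I$ and $C_0+cI\geq Q$. Since $g_k$ is finite on $[-\varepsilon,\infty)$, its poles satisfy $x_j<-\varepsilon$. With $\kappa:=1+(c+1)/\varepsilon$ it follows that
\[
g_k'(0)=\sum_j\frac{S_j}{x_j^2}\leq\kappa^2\sum_j\frac{S_j}{(c-x_j)(c+1-x_j)}=\kappa^2\bigl(g_k(c+1)-g_k(c)\bigr).
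\]
Let $\widehat X:=C_0+(c+1)I$. From $I\leq F(\widehat X)\leq Q\leq C_0+cI$ we get $g_k(c)\geq F^{(k+1)}(\widehat X)$. Therefore
\[
0\leq g_k'(0)\leq\kappa^2\bigl(F^{(k)}(\widehat X)-F^{(k+1)}(\widehat X)\bigr).
\]
The right side telescopes and $F^{(k)}(\widehat X)\geq I$, which proves the claim.

\item[3.] Suppose that $u=p$ is a pole of $X_k$ for $k=k_1<k_2<\cdots$. By \eqref{child}, each $k_i$ starts an increasing chain of poles. So there is $p_i>p$ such that every $X_l$ with $l>k_i$ has a pole in $[\,p_i,\ p+\sum_{k\geq k_i}\mu_k\,]$. The right endpoints tend to $p$. After passing to a subsequence these intervals are disjoint, and then $X_l$ has at least $i$ poles for $l>k_i$. This is impossible, because $X_l$ has at most $n\deg\cG^{(l)}$ poles.\qed
\end{itemize}
\end{proof}

We shall also need a test for a positive function to be a resolvent. If $V$ has Hermitian moments and $M_0>0$, put
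\[
S(V):=M_2-M_1M_0^{-1}M_1,\qquad V^\circ(t):=\bigl(tM_0^{-1}-M_0^{-1}M_1M_0^{-1}\bigr)^{-1}.
\]
Thus $V^\circ$ is the resolvent with the same moments $M_0,M_1$ as $V$.

\begin{Lemma}\label{defect}
Let $V$ be a positive function with $M_0>0$.
\begin{itemize}
\item[(1)] $S(V)\geq0$, and $S(V)=0$ if and only if $V=V^\circ$.
\item[(2)] Let $\mathcal U$ be a rational map that preserves Hermitian matrices, is regular at $0$ and fixes $0$. Suppose that its derivative $L$ at $0$ satisfies $L(M_0)>0$. Then $(\mathcal U\circ V)^\circ=(\mathcal U\circ V^\circ)^\circ$ and
\[
S(\mathcal U\circ V)=S(\mathcal U\circ V^\circ)+L(S(V)).
\]
\end{itemize}
\end{Lemma}
\begin{proof}
\par\noindent
\begin{itemize}
\item[1.] For $V=B^H(tI-\Omega)^{-1}B$ we have $S(V)=B^H\Omega(I-\Pi)\Omega B$, where $\Pi=BM_0^{-1}B^H$ is an orthogonal projection. If $S(V)=0$, then $\Omega B=BM_0^{-1}M_1$. Hence $M_i=M_0(M_0^{-1}M_1)^i$ for all $i$, and these are the moments of $V^\circ$. The same formula gives $S(V^\circ)=0$.
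\item[2.] Since $V=V^\circ+S(V)t^{-3}+O(t^{-4})$, we have $\mathcal U\circ V=\mathcal U\circ V^\circ+L(S(V))t^{-3}+O(t^{-4})$.\qed
\end{itemize}
\end{proof}

\section{The flow of iteration \eqref{G}}\label{sec:flow}
In this section we suppose that $\deg\cG^{(k)}$ is bounded along an infinite set of $k$. A birational map whose iterates have bounded degree belongs to an algebraic group, by an argument going back to Weil \cite{Weil}. Our map need not even have a dense image, so we construct the required group directly from Taylor coefficients.

\subsection{The construction of the flow}
Let $\Gamma$ be the multiplicative group generated by the nonzero eigenvalues of $\Phi$. It is finitely generated and closed under conjugation. Let $m_0$ be the order of its torsion subgroup, and put $m:=2m_0$. The group $\Gamma^{m_0}$ of $m_0$th powers is free abelian, so there is a homomorphism $\lambda:\Gamma^{m_0}\to\CC$ with $e^{\lambda(\gamma)}=\gamma$. The formula $\log(\gamma^2):=\lambda(\gamma)+\overline{\lambda(\bar\gamma)}$ defines a logarithm on $\Gamma^m$ which is a homomorphism and commutes with conjugation.

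Let $\cE$ be the ring of finite sums
\[
\sum_{\gamma\in\Gamma^m}p_\gamma(s)e^{s\log\gamma},\qquad s\in\CC,
\]
with polynomials $p_\gamma$. It is an integral domain of entire functions. It is closed under translations, under $s\mapsto-s$, and under $c(s)\mapsto\overline{c(\bar s)}$. Since $\Gamma^m$ is torsion free, Lemma~\ref{known}(3) gives the following identity principle:
\begin{align}\label{identity}
\text{a nonzero element of $\cE$ has finitely many zeros in each set $s_0+\mathbb Z$.}
\end{align}

\begin{Proposition}\label{flow}
There are an integer $\delta$ and rational maps $\Psi_s$, $s\in\CC$, of degree at most $\delta$, with the following properties.
\begin{itemize}
\item[(1)] $\Psi_s$ is regular at $0$ and fixes $0$. Its Taylor coefficients belong to $\cE$ as functions of $s$. For real $s$ it preserves Hermitian matrices.
\item[(2)] $\Psi_s\circ\Psi_{s'}=\Psi_{s+s'}$, $\ \cG\circ\Psi_s=\Psi_s\circ\cG$, and $\cG^{(m)}\circ\Psi_s=\Psi_{s+1}$.
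\item[(3)] $q(s,V)\Psi_s(V)=P(s,V)$ for polynomials $P,q$ in $V$ of degree at most $\delta$, with coefficients in $\cE$, such that $q(\cdot,0)\neq0$ in $\cE$.
\item[(4)] $\Psi_k=\cG^{(mk)}$ for all large integers $k$. In particular, $\deg\cG^{(k)}$ is bounded.
\end{itemize}
\end{Proposition}
\begin{proof}
Composition with $\cG$ acts linearly on power series truncated at any fixed order. Its matrix is block triangular, and its eigenvalues are products of eigenvalues of $\Phi$. Hence each Taylor coefficient of $\cG^{(mk)}$ agrees, for large $k$, with an element of $\cE$, which is unique by \eqref{identity}. These elements are the coefficients of a formal series $\Psi_s$. Each coefficient identity in (2) holds for large integer values of $s$ and $s'$, and so for all values by \eqref{identity}. In the same way, the coefficients with respect to a real basis of $\HH$ are real for real $s$.

By rounding indices up to multiples of $m$, we find $\delta$ such that $\deg\cG^{(mk)}\leq\delta$ for infinitely many $k$. Consider the condition on a polynomial $q$ of degree at most $\delta$ that $q\Psi_s$ have no term of order greater than $\delta$. This is a homogeneous linear system in the coefficients of $q$. Each maximal minor belongs to $\cE$ and vanishes at infinitely many integers, hence identically. So the system has a nonzero solution for each $s$, and also over the fraction field of $\cE$. Over any field, a rational function that has a formal power series at $0$ is regular at $0$. Reducing to lowest terms proves (1) and (3), and the formal identities (2) become identities of rational maps.

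Finally, take $k$ so large that $\Psi_k$ and $\cG^{(mk)}$ agree up to order $2\delta$, and such that $\deg\cG^{(mk)}\leq\delta$. Cross multiplication shows that the two maps are equal. By (2) they are equal for all larger $k$.\qed
\end{proof}

Note that $\Psi_0$ is idempotent but need not be the identity. Let $\cW$ be the Zariski closure of its image. This is an irreducible variety containing $0$. Every $\Psi_s=\Psi_0\circ\Psi_s$ takes values in $\cW$, and $\Psi_0$ is the identity on $\cW$. The map
\[
\cG^-:=\cG^{(m-1)}\circ\Psi_{-1}
\]
satisfies $\cG^-\circ\cG=\cG\circ\cG^-=\Psi_0$, so it reverses one step of the iteration on $\cW$.

\subsection{The positivity of the backward flow}
The inverse of a positive operator is seldom positive. We show that $\cG^-$ nevertheless inherits the positivity of $\cG$. For $i\geq0$ write
\[
\Theta_{i,s}:=\sigma\circ\cG^{(i)}\circ\Psi_s=P_{i,s}/q_{i,s}
\]
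in lowest terms. The next lemma shows that a typical real pole of $\Theta_{i,s}$ looks like a pole of a true iterate, apart from a scalar factor.

\begin{Lemma}\label{residue}
There is a proper algebraic subset $\cZ\subset\CC^{n\times n}$ with the following property. If $s$ is real, $i\geq0$, $V_1\in\HH\setminus\cZ$ and $q_{i,s}(V_1)=0$, then $P_{i,s}(V_1)$ is a complex multiple of a positive semidefinite matrix.
\end{Lemma}
\begin{proof}
With $P,q$ from Proposition~\ref{flow}(3), the expression
\[
h(\tau,V):=q(\tau,V)^{\delta+1}\,q\bigl(-\tau,\,P(\tau,V)/q(\tau,V)\bigr)
\]
is a polynomial in $V$ over $\cE$, and $h(\cdot,0)\neq0$. Using also generic smoothness, we choose $\cZ$ so that at each $V\notin\cZ$ we have $h(\cdot,V)\neq0$, the map $\Psi_0$ is regular, $\Psi_0(V)$ is a smooth point of $\cW$, and $\Psi_0$ is a submersion onto $\cW$.

Let $s,i,V_1$ be as in the statement. We may assume $P_{i,s}(V_1)\neq0$. By \eqref{identity} there is a large integer $j$ with $\Psi_j=\cG^{(mj)}$ and $h(s-j,V_1)\neq0$. Then $\Psi_{s-j}$ is regular at $V_1$, the matrix $V_2:=\Psi_{s-j}(V_1)$ is Hermitian, and $\Psi_{j-s}$ is regular at $V_2$ with value $\Psi_0(V_1)$. Composing $\Psi_{j-s}$ with a local section of the submersion $\Psi_0$, we obtain a holomorphic map $\eta$ near $V_2$ such that
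\[
\eta(V_2)=V_1,\qquad \Psi_0\circ\eta=\Psi_{j-s}.
\]
The points $V$ for which $\Theta_{i,s}$ is regular at $\Psi_{j-s}(V)$ form a Zariski open set, which is dense because it contains $0$. At such points near $V_2$ we have
\[
\Theta_{i,j}=\Theta_{i,s}\circ\Psi_{j-s}=\Theta_{i,s}\circ\Psi_0\circ\eta=\Theta_{i,s}\circ\eta .
\]
By continuity,
\begin{align}\label{transfer}
(q_{i,s}\circ\eta)\,\Theta_{i,j}=P_{i,s}\circ\eta
\end{align}
at all regular points of $\Theta_{i,j}$ near $V_2$.

Both $\sigma$ and $\Phi$ are regular on $\{\im V>0\}$ and preserve this set. Since $\Theta_{i,j}=\sigma\circ\cG^{(i+mj)}$, Lemma~\ref{known}(2) applies to $\theta(z):=\Theta_{i,j}(V_2+zI)$. Evaluate \eqref{transfer} at $V_2+zI$ and let $z\to0$ with $\im z>0$. The scalar factor tends to $0$ and the right side tends to $P_{i,s}(V_1)\neq0$. Hence $\theta$ has a pole at $0$. This pole is simple, and $P_{i,s}(V_1)$ is a multiple of its semidefinite residue.\qed
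\end{proof}

\begin{Proposition}\label{backward}
For every resolvent $V$, both $\Psi_0\circ V$ and $\cG^-\circ V$ are positive functions.
\end{Proposition}
\begin{proof}
Let $V(t)=(tH+Y)^{-1}$. By Lemma~\ref{known}(1) and continuity of the moments, it suffices to treat almost every $Y\in\HH$ for each fixed $H>0$. The common zeros of $P_{i,s}$ and $q_{i,s}$ have codimension at least two. So the matrices $Y$ for which $V$ passes through one of them lie in a proper algebraic set. We may thus assume that $V$ avoids these common zeros for all $i$ and all rational $s$, and that $V$ is not contained in $\cZ$. Let $\mathcal T$ be the finite set of $t\in\CC$ at which $V$ has a pole or takes a value in $\cZ$. Put
\[
U_{i,s}:=\cG^{(i)}\circ\Psi_s\circ V,\qquad 0\leq i\leq m .
\]
The moments of $U_{i,s}$ and of $\sigma\circ U_{i,s}$ have entries in $\cE$. Moreover,
\[
U_{i+1,s}=\Phi(\sigma\circ U_{i,s}),\qquad U_{m,s}=U_{0,s+1}.
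\]
\begin{itemize}
\item[1.] \emph{There is a nonzero $r\in\cE$ such that, if $r(s)\neq0$ and $0\leq i<m$, then every pole of $\sigma\circ U_{i,s}$ is a pole of $U_{i+1,s}$ and lies outside $\mathcal T$.}

By Proposition~\ref{flow}(3), $U_{i+1,s}$ is rational in $t$ over the fraction field of $\cE$. Write it in lowest terms as $N_i(s,t)/b_i(s,t)$, with coefficients in $\cE$. By B\'ezout's identity, some nonzero $r_i\in\cE$ is a combination over $\cE[t]$ of $b_i$ and the entries of $N_i$. When $r_i(s)\neq0$, the roots of $b_i(s,\cdot)$ are exactly the poles of $U_{i+1,s}$.

For a large integer $s$, the function $\sigma\circ U_{i,s}$ is positive. Its poles are simple, and by (a3) they are poles of $U_{i+1,s}$. Hence $b_i(s,t)\,\sigma(U_{i,s}(t))$ is a polynomial in $t$. The coefficients of the negative powers in its expansion at infinity belong to $\cE$, so by \eqref{identity} it is a polynomial for every $s$.

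Next let $\tau\in\mathcal T$. If $b_i(\cdot,\tau)$ were identically zero, then $\tau$ would be a pole of $\cG^{(mk+i+1)}\circ V$ for all large $k$, contrary to Lemma~\ref{norepeat}. We can therefore take $r:=\prod_{i<m}\bigl(r_i\prod_{\tau\in\mathcal T}b_i(\cdot,\tau)\bigr)$.

\item[2.] \emph{Let $s$ be rational with $r(s)\neq0$, and let $0\leq i<m$. If $U_{i+1,s}$ is a positive function, then so is $U_{i,s}$.}

Let $\tau$ be a pole of $\sigma\circ U_{i,s}=P_{i,s}(V)/q_{i,s}(V)$. By step 1, $\tau$ is real and $V(\tau)\in\HH\setminus\cZ$. We have $q_{i,s}(V(\tau))=0$, and so $P_{i,s}(V(\tau))\neq0$ by the choice of $Y$. By Lemma~\ref{residue}, the leading Laurent coefficient at $\tau$ is $cR$ with $0\neq c\in\CC$ and $0\neq R\geq0$. Since $\Phi(R)\neq0$, the function $U_{i+1,s}$ has a pole of the same order, with leading coefficient $c\,\Phi(R)$. Hence the order is one and $c>0$. It follows that $\sigma\circ U_{i,s}$ is a positive function, say $B^H(tI-\Omega)^{-1}B$. By SMWF, $U_{i,s}=B^H(tI-\Omega+BB^H)^{-1}B$ is positive too.

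\item[3.] Let $\mathcal H(s)$ be the block Hankel matrix of $U_{0,s}$ in Lemma~\ref{known}(1), with $\nu=n\delta$. It has entries in $\cE$ and is Hermitian for real $s$. By \eqref{identity} there is a large integer $k$ at which its rank is maximal, and $\mathcal H(k)\geq0$. For small real $\varepsilon$ the positive eigenvalues stay positive, and the rank leaves room for no other nonzero eigenvalue. Thus $U_{0,k+\varepsilon}$ is a positive function.

For small rational $\varepsilon\neq0$ we also have $r(j+\varepsilon)\neq0$ for $j=-1,\dots,k-1$. Repeated use of step 2 shows that $U_{i,-1+\varepsilon}$ is positive for $0\leq i\leq m$. Let $\varepsilon\to0$. The cases $i=m$ and $i=m-1$ are the assertions.\qed
\end{itemize}
\end{proof}

\section{The classification for Eq.~\eqref{GP}}\label{sec:main}
We state the main result for an arbitrary solution $X_*>0$. Let $L(H):=\Phi(X_*^{-1}HX_*^{-1})$ be the derivative of $F$ at $X_*$. Since $L^{(k)}(I)>0$, the inverse errors
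\[
Y_k:=\bigl(X_*-F^{(k)}(X)\bigr)^{-1}
\]
are well-defined rational functions of $X$.

\begin{Theorem}\label{main}
Let $\Phi$ satisfy (a1)--(a3), and let $X_*>0$ solve Eq.~\eqref{GP}. The following statements are equivalent.
\begin{itemize}
\item[(1)] $F$ has a finite parametrization.
\item[(2)] The sequence $\deg F^{(k)}$ is bounded.
\item[(3)] $Y_{n^2+1}=\alpha(Y_{n^2})$ for some affine map $\alpha$ of $\CC^{n\times n}$.
\item[(4)] There are an integer $p\geq1$, a nonsingular $T$ and a Hermitian $K$ such that
\[
Y_k=K+TY_{k+p}T^H\qquad\text{for all }k\geq n^2 .
\]
\item[(5)] There are a Jordan algebra $\cJ$, a nonsingular $C$ and a Hermitian $G$ with the following properties. The range $L^{(n^2)}(\HH)$ equals $C\cJ C^H$, and $L$ maps the set of its positive definite elements onto itself. For $k\geq n^2$ and Hermitian $X$, the matrices $Z_k:=C^HY_kC-G$ lie in $\cJ$ and satisfy
\[
Z_{k+1}=\Lambda(Z_k)+H_0,
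\]
for a fixed cone automorphism $\Lambda$ of $\cJ$ and a fixed $H_0\in\cJ$.
\end{itemize}
\end{Theorem}
\begin{proof}
Statement (5) implies (3) directly, and it implies (4) by Lemma~\ref{known}(5). If (3) holds, substituting $F^{(j)}(X)$ for $X$ gives $Y_{k+1}=\alpha(Y_k)$ for all $k\geq n^2$. So under (3) or (4), every $Y_k$ is an affine function of one of finitely many rational maps, which gives (2). Clearly (2) implies (1). It remains to deduce (5) from (1). We normalize $X_*=I$, so that $L=\Phi$, and use Section~\ref{sec:flow}.
\begin{itemize}
\item[1.] \emph{The Jordan algebra.} Let $E$ and $\Phi^-$ be the derivatives of $\Psi_0$ and $\cG^-$ at $0$. Proposition~\ref{backward}, applied to $V(t)=M/t$ with $M>0$, shows that both are positive operators. By Proposition~\ref{flow},
\[
E^{(2)}=E=\Phi\circ\Phi^-=\Phi^-\circ\Phi,\qquad \Phi^{(k)}=\Phi^{(k)}\circ E=E\circ\Phi^{(k)}\quad\text{for large }k .
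\]
Hence $J:=E(\HH)$ is the range of $\Phi^{(k)}$ for large $k$. As $\dim\HH=n^2$, it is also the range of $\Phi^{(n^2)}$. By (a3), $J$ contains a matrix $M>0$, and
\begin{align}\label{faithful}
R\geq0\ \text{ and }\ E(R)=0\quad\Longrightarrow\quad R=0 .
\end{align}
The positive operators $\Phi$ and $\Phi^-$ are mutually inverse on $J$. So $\Phi$ maps the interior of the semidefinite cone of $J$, which is the set of positive definite elements, onto itself.

Put $C:=M^{1/2}$ and $\cJ:=C^{-1}JC^{-1}$. Then $\widetilde E(Z):=C^{-1}E(CZC)C^{-1}$ is a positive projection onto $\cJ$ that fixes $I$. For $Z\in\cJ$, Lemma~\ref{known}(4) gives $\widetilde E(Z^2)-Z^2\geq0$. This matrix is annihilated by $\widetilde E$, so it vanishes by \eqref{faithful}. Thus $\cJ$ is a Jordan algebra. In particular, inversion exchanges the positive definite elements of $J$ with those of
\[
J':=M^{-1}JM^{-1}=C^{-1}\cJ C^{-1}.
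\]

\item[2.] \emph{The variety $\cW$.} For $B\in J$, apply $\Psi_0$ to the resolvent with moments $M_0=M$ and $M_1=B$. By Proposition~\ref{backward} the result is a positive function $V$. Its first two moments are $M$ and $B+B_0$, where $B_0\in\HH$ is the quadratic Taylor term of $\Psi_0$ evaluated at $M$. Since $\Psi_0\circ V=V$, Lemma~\ref{defect}(2) gives
\[
S(V)=S(\Psi_0\circ V^\circ)+E(S(V)).
\]
Applying $E$, we find $E(S(\Psi_0\circ V^\circ))=0$. The function $\Psi_0\circ V^\circ$ is positive, so \eqref{faithful} and Lemma~\ref{defect} show that $\Psi_0\circ V^\circ=V^\circ$. Hence
\[
V^\circ(t)=\bigl(tM^{-1}-M^{-1}(B+B_0)M^{-1}\bigr)^{-1}
\]
takes values in $\cW$. As $B\in J$ is arbitrary, $\cW$ contains the inverses of all nonsingular elements of the affine space
\[
\cA:=-M^{-1}B_0M^{-1}+J' .
\]
For a matrix $W$ near $0$, the chain rule gives $\rank D\Psi_0(W)\leq\rank D\Psi_0(\Psi_0(W))$. The latter derivative is a projection close to $E$, so its rank is $\dim J$. Thus $\dim\cW\leq\dim J=\dim\cA$. Since $\cW$ is irreducible, it is the Zariski closure of the set of these inverses. Its nonsingular Hermitian elements are therefore exactly the inverses of the nonsingular elements of $\cA$.

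\item[3.] \emph{The iteration on $\cW$.} Since $\cG$ commutes with $\Psi_0$, it maps $\cW$ into $\cW$. Let $Y\in\cA$ and $0<H\in J'$, and put $V(t):=(tH+Y)^{-1}$. Then $\cG^-\circ\cG\circ V=\Psi_0\circ V=V$. Lemma~\ref{defect}(2), applied to the map $\cG^-$ and the positive function $\cG\circ V$, gives
\[
0=S(V)=S\bigl(\cG^-\circ(\cG\circ V)^\circ\bigr)+\Phi^-\bigl(S(\cG\circ V)\bigr).
\]
Both terms are positive semidefinite, by Proposition~\ref{backward} and Lemma~\ref{defect}(1). So both vanish. Applying $\Phi$ to the second one and using \eqref{faithful}, we get $S(\cG\circ V)=0$. Hence $\cG\circ V$ is a resolvent, and its leading moment is $\Phi(H^{-1})$.

Let $\widehat\cG(Y):=\cG(Y^{-1})^{-1}$. We have shown that $\widehat\cG$ is a well-defined rational self-map of $\cA$, and that $\widehat\cG(Y+tH)$ is affine in $t$ with slope $\Phi(H^{-1})^{-1}$. This slope does not depend on $Y$, and the admissible $H$ span $J'$. Therefore $\widehat\cG$ is affine on $\cA$. Its linear part acts on positive definite elements by $H\mapsto\Phi(H^{-1})^{-1}$, and by step 1 it maps the set of positive definite elements of $J'$ onto itself.

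\item[4.] \emph{The number of steps.} Let $\cW_k$ be the Zariski closure of the image of $\cG^{(k)}$. These irreducible varieties decrease with $k$, and each determines the next. Their dimension thus drops strictly until they become constant, which happens by $k=n^2$. The constant value is $\cW$, because $\Psi_k=\Psi_0\circ\Psi_k$ and $\Psi_0=\Psi_k\circ\Psi_{-k}$. So for $k\geq n^2$ and Hermitian $X$ we have $Y_k\in\cA$ and $Y_{k+1}=\widehat\cG(Y_k)$. This is (5) with $G=-C^{-1}B_0C^{-1}$.\qed
\end{itemize}
\end{proof}

Statement (4) is a group-like law in the full sense. Define the Riccati transformation
\[
\mathcal R_{T,K}(X):=X_*-T^H(X_*-X)\bigl(I-K(X_*-X)\bigr)^{-1}T .
\]
Then (4) says that $F^{(k+p)}=\mathcal R_{T,K}\circ F^{(k)}$ for $k\geq n^2$, and
\[
\mathcal R_{T_2,K_2}\circ\mathcal R_{T_1,K_1}=\mathcal R_{T_1T_2,\;K_1+T_1K_2T_1^H}.
\]
Thus whenever any finite parametrization exists, repeated squaring of the $2n\times2n$ coefficient matrix of one linear fractional map yields the iterates with indices $n^2+2^jp$. Statement (3) decides whether this happens from finitely many iterates.

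\begin{Corollary}\label{cor}
Under the assumptions of Theorem~\ref{main}, let $\Phi$ be bijective. Then $F$ has a finite parametrization if and only if $\Phi(X)=B^HXB$ or $\Phi(X)=B^HX^\top B$ for some nonsingular $B$.
\end{Corollary}
\begin{proof}
If (5) holds, then $L$, and hence $\Phi$, is a cone automorphism of $\HH$, and Lemma~\ref{known}(6) applies. Conversely, in both cases $F^{(2)}$ is linear fractional.\qed
\end{proof}

\begin{example}\label{all}
Every Jordan algebra $\cJ$ occurs in Theorem~\ref{main}. Let $f$ be the orthogonal projection onto $\cJ$ for the trace inner product. It fixes $I$ and preserves the trace. If $R\geq0$ and $\Pi\in\cJ$ is the spectral projection of $f(R)$ for its negative eigenvalues, then $\tr(f(R)\Pi)=\tr(R\Pi)\geq0$, so $\Pi=0$. Hence $f$ satisfies (a1)--(a3). Suppose that $Q\in\cJ$, that $A^H\cJ A=\cJ$, and that Eq.~\eqref{NMEP} has a positive definite solution; one may take $Q=I$ and $A=I/3$. After one step the iteration is the standard one inside $\cJ$, and the range in (5) is $\cJ$. Examples are the real symmetric matrices, the quaternionic Hermitian matrices, and the span of $I$ and any family of anticommuting Hermitian involutions.
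\end{example}

\begin{example}
The second condition in (a3) cannot be dropped. Let $n=3$, $v=(1,1,0)^\top$, $w=(0,0,1)^\top$, and
\[
\Phi(X)=2\diag(v^\top Xv,\,w^\top Xw,\,w^\top Xw),\qquad Q=2I+vv^\top+ww^\top .
\]
After one step the iterates have the form $\diag(x,y,y)+vv^\top+ww^\top$. By SMWF, the reciprocals $\xi=1/x$ and $\zeta=1/y$ are updated by
\[
(\xi,\zeta)\mapsto\bigl((1+\xi+\zeta)/2,\ (1+\zeta)/2\bigr).
\]
So the degrees are bounded, and $(\xi,\zeta)=(2,1)$ gives a positive definite solution. The next inverse error has a pole along $\xi+\zeta=3$, where the current one is generically finite. Hence (3) fails.
\end{example}

\begin{Remark}
\par\noindent
\begin{itemize}
\item[1.] Theorem~\ref{main} also covers equations posed on real symmetric or block diagonal matrices. It suffices to compose $\Phi$ with the projection of Example~\ref{all}.
\item[2.] The passage from a faithful positive projection to a Jordan algebra in step 1 is due to Effros and St{\o}rmer \cite{ES}. The use of the third order quantity $S(V)$ in steps 2 and 3 is modelled on the boundary Schwarz lemma of Burns and Krantz \cite{BK}. The new ingredient is Proposition~\ref{backward}, which derives the positivity of $E$ and $\Phi^-$ from a bound on degrees.
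\end{itemize}
\end{Remark}

\section{Exact degrees and two lower bounds}
For a bijective operator we can measure how badly the law fails, for both signs. We follow the orbits of the polar hypersurfaces, as is usual for birational maps (see, e.g., \cite{BedfordKim}). Positivity prevents these orbits from returning.

Let $\mathbb V$ be a space of block diagonal matrices whose $a$th block ranges over all real symmetric, or all Hermitian, matrices of order $n_a$, for $1\leq a\leq r$. Rational maps are considered on the complexification of $\mathbb V$. Put $\mathbf n:=(n_1,\dots,n_r)^\top$ and $\mathbf 1:=(1,\dots,1)^\top$. We use the McMillan degree of a rational matrix function of one variable \cite{Kailath}. When all poles, including infinity, are simple, it is the sum of the ranks of their leading coefficients. It is invariant under invertible linear fractional transformations, and in particular under inversion.

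\subsection{The equations with a bijective operator}
\begin{Theorem}\label{exact}
Let $\Phi:\mathbb V\to\mathbb V$ be linear, positive and bijective, and let $Q\in\mathbb V$. For the plus sign assume that Eq.~\eqref{GP} has a positive definite solution in $\mathbb V$, and for the minus sign assume $Q>0$. Let $D_{ba}$ be the largest rank of the $b$th block of $\Phi(R)$, where $R\in\mathbb V$ is positive semidefinite of rank one and is supported in block $a$. Then
\[
\deg F_\pm^{(k)}=\mathbf 1^\top D^{k-1}\mathbf n\qquad\text{for all }k\geq1 .
\]
\end{Theorem}
\begin{proof}
Write $X_k:=F_\pm^{(k)}(X)$, and let $\Delta_a$ be the irreducible hypersurface on which block $a$ is singular. The positive semidefinite points of $\Delta_a$ are Zariski dense in it, and so are the negative semidefinite ones. At a generic point of $\Delta_a$, the function $X^{-1}$ has a simple pole whose residue has rank one, and the residue of block $b$ of $X_1$ has rank $D_{ba}$. Outside $\bigcup_a\Delta_a$ the map $F_\pm$ is locally biholomorphic.
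\begin{itemize}
\item[1.] For $j\geq1$, the function $X_j^{-1}$ has no pole along $\Delta_a$. Indeed, for the plus sign, $X<0$ gives $X_1\geq Q\geq X_*$ and then $X_j\geq X_*$. For the minus sign, $X>0$ gives $X_j\geq Q$. In both cases $X_j^{-1}$ is bounded on an open cone whose closure contains a Zariski dense subset of $\Delta_a$.

\item[2.] Let $\Sigma$ be an irreducible hypersurface along which $X_k^{-1}$ has a pole, and let $j\leq k$ be the least index for which $X_j^{-1}$ has a pole along $\Sigma$. Near a generic point of $\Sigma$, the map $F_\pm^{(j)}$ is biholomorphic and carries $\Sigma$ onto an open piece of some $\Delta_a$. Step 1 forces $j=k$.

\item[3.] Restrict to a generic line $X=Y+tH$ with $H>0$. By step 2, each finite pole of $X_k^{-1}$ is simple, with a residue of rank one in a single block $a$. At that pole, the residue of block $b$ of $X_{k+1}$ has rank $D_{ba}$. As $t\to\infty$ we have $X_0^{-1}\to0$, and $X_k\to F_\pm^{(k-1)}(Q)>0$ for $k\geq1$.

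Let $\pi_k$ be the vector of the McMillan degrees of the blocks of $X_k$, or equivalently of $X_k^{-1}$. Then $\pi_0=\mathbf n$ and $\pi_{k+1}=D\pi_k$. Since $\Phi$ is injective, $X_k$ has the same poles as $X_{k-1}^{-1}$. So it has exactly $\mathbf 1^\top\pi_{k-1}$ poles, all simple, and it is finite at infinity. This number is its degree.\qed
\end{itemize}
\end{proof}

Degrees give lower bounds on work, by the argument that Kung \cite{Kung} applied to scalar recurrences. Consider a program without branches that uses $\ell$ multiplications and divisions and any number of linear operations. Its results have a common denominator, and all numerators and this denominator have degree at most $2^\ell$, because each multiplication or division at most doubles that bound.

\begin{Corollary}\label{lower}
In Eqs.~\eqref{NME} let $f$ be bijective, and put $d:=\max_v\rank f(vv^H)$. Assume that Eq.~\eqref{NMEP} has a positive definite solution, or that $Q>0$ in Eq.~\eqref{NMEM}, respectively.
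\begin{itemize}
\item[(1)] $\deg\mathcal F_\pm^{(k)}=nd^{k-1}$. Moreover, $d=1$ if and only if $f(X)=B^HXB$ or $f(X)=B^HX^\top B$.
\item[(2)] Evaluating $X\mapsto\mathcal F_\pm^{(k)}(X)$ takes at least $(k-1)\log_2d$ multiplications and divisions, whatever is precomputed from $A$, $Q$ and $f$. In any representation
\[
\mathcal F_\pm^{(k)}(X)=Q_k-A_k^H(f_k(X)-B_k)^{-1}A_k
\]
with $f_k$ linear, the order of $B_k$ is at least $nd^{k-1}$.
\item[(3)] The same operation bound holds for any program that computes only the single matrix $\mathcal F_\pm^{(k)}(Q)$ from the real and imaginary parts of $A$ and $Q$.
\end{itemize}
\end{Corollary}
\begin{proof}
\par\noindent
\begin{itemize}
\item[1.] The operator $\Phi$ of Proposition~\ref{reduce} is now a linear conjugacy between $\mathcal F_\pm$ and $\Phi\circ\beta$, so Theorem~\ref{exact} gives the degree. If $d=1$, apply Theorem~\ref{exact} and Corollary~\ref{cor} to the equation $X+f(X^{-1})=I+f(I)$. The converse is clear.
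\item[2.] The first assertion follows from (1). For the second, Cramer's rule bounds the degree of the right side by the order of $B_k$.
\item[3.] Choose $v$ with $\rank f(vv^H)=d$. Since $f$ is bijective, we can choose $Q>0$ so that $f(Q)^{-1}f(vv^H)$ has $d$ distinct nonzero eigenvalues. For generic $u$, the function $g(w):=u^H(f(Q)\mp wf(vv^H))^{-1}u$ has degree $d$, and $0<g(0)<\infty$. The rational map computed by the program is regular at $A=0$, so we may restrict it to the real line $A=\tau uv^H$. There it equals $Q\mp w_kvv^H$, where $w_0=0$ and $w_{k+1}=\tau^2g(w_k)$. Since $g(w_k)$ is finite at $\tau=0$, the factor $\tau^2$ removes no pole. Hence $\deg w_k\geq d^{k-1}$.\qed
\end{itemize}
\end{proof}

\begin{example}
For $X\pm\sum_iA_i^HX^{-1}A_i=Q$, the operator $\Phi$ is bijective when $\sum_iA_i^\top\otimes A_i^H$ is nonsingular. Under the remaining assumptions of Theorem~\ref{exact}, the $k$th iterate has degree $nd^{k-1}$, where $d$ is the largest dimension of $\operatorname{span}_i\{A_i^Hv\}$. For two terms with $A_1$ nonsingular, $d=2$ unless $A_2$ is a multiple of $A_1$.
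\end{example}

\subsection{The coupled Riccati equations}
The optimal control of Markov jump linear systems \cite{Costa} leads to the equations
\begin{align}\label{coupled}
X_i=\mathcal M_i\Bigl(\sum_{j=1}^rp_{ij}X_j\Bigr),\qquad \mathcal M_i(Z):=H_i+A_i^HZ(I+G_iZ)^{-1}A_i,
\end{align}
with $H_i\geq0$, $G_i\geq0$ and $p_{ij}\geq0$. The unknowns are Hermitian, or real symmetric for real data. Let $F$ now denote the fixed-point map of \eqref{coupled}. Let $D$ be the pattern of $[p_{ij}]$, so that $D_{ij}=1$ if $p_{ij}>0$ and $D_{ij}=0$ otherwise. If $D$ is a permutation matrix, the equations are periodic and doubling is available \cite{Chu}.

\begin{Theorem}\label{markov}
Suppose that $[p_{ij}]$ and all $A_i$ are nonsingular, and that all $G_i$ are nonzero. Then $\deg F^{(k)}\geq\mathbf 1^\top D^{k-1}\mathbf 1$. Consequently, $F$ has a finite parametrization if and only if $D$ is a permutation matrix. If $D$ is irreducible and is not a permutation matrix, then evaluating $F^{(k)}$ takes at least $(k-1)\log_2\rho(D)$ multiplications and divisions, where $\rho(D)>1$.
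\end{Theorem}
\begin{proof}
In the variables $Z_i=\sum_jp_{ij}X_j$ the map becomes $F(Z)_i=\sum_jp_{ij}\mathcal M_j(Z_j)$, and the degrees are unchanged. Let $\mathcal M$ be the blockwise map $(\mathcal M_j)$. We follow the proof of Theorem~\ref{exact} with $\mathcal M$ in place of inversion and with $\Delta_j:=\{\det(I+G_jZ_j)=0\}$.

Each $\mathcal M_j$ is a symplectic linear fractional map. It therefore extends to an automorphism of the Grassmannian, which is the Lagrangian one in the real symmetric case. Its polar set there is an irreducible hypersurface, and this meets the finite chart because $G_j\neq0$. Hence, near a generic point of $\Delta_j$, the blocks $U_l:=\mathcal M_l(Z_l)^{-1}$ are local coordinates in which $\Delta_j=\{\det U_j=0\}$.

For step 1, let $U>0$ approach a point at which $U_j$ has a kernel spanned by one vector $w$, the other blocks are positive definite, and $G_iw\neq0$ for all $i$. Such points are Zariski dense in $\{\det U_j=0\}$. Nearby, the matrices $Z_i':=\sum_lp_{il}U_l^{-1}$ satisfy $0<Z_i'\leq cU_j^{-1}$ for a constant $c$. So $(Z_i')^{-1}+G_i\geq c^{-1}U_j+G_i$ is uniformly positive definite, and $\mathcal M_i(Z_i')$ is bounded. All later iterates are bounded as well, because $\mathcal M$ is continuous on the semidefinite cone. Thus $\mathcal M\circ F^{(l)}$ has no pole along $\Delta_j$ for $l\geq1$.

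Step 2 is unchanged. In step 3, let $\pi_k$ count the finite poles of the blocks of $\mathcal M\circ F^{(k)}$ on the line. These poles are distinct and simple, with residues of rank one, and $\pi_0\geq\mathbf 1$. The finite poles of the blocks of $F^{(k+1)}$ are counted by $D\pi_k$. For $Z\geq0$ we have $0\leq\mathcal M_i(Z)\leq H_i+A_i^HZA_i$. Letting $t\to+\infty$, we see that the poles at infinity are simple and that $\mathcal M_i$ does not increase their rank. Invariance of the McMillan degree now gives $\pi_{k+1}\geq D\pi_k$, which proves the degree bound.

Since $\det[p_{ij}]\neq0$, the matrix $D$ dominates a permutation matrix entrywise. If it has one further nonzero entry, then $\mathbf 1^\top D^k\mathbf 1\geq k$. If it is also irreducible, the Perron--Frobenius theorem gives $\rho(D)>1$, and $\mathbf 1^\top D^{k-1}\mathbf 1\geq\rho(D)^{k-1}$. If $D$ is a permutation matrix, each block of $F^{(k)}$ is a linear fractional function of one block, so the degrees are bounded.\qed
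\end{proof}

\section{Concluding Remark}
For Eq.~\eqref{NMEP} with nonsingular $A$, an operator satisfying (a1)--(a3) and a positive definite solution, the question of \cite{Chiang} has a complete answer. A finite parametrization of infinitely many iterates exists only when the inverse errors eventually follow an affine recursion in a Jordan algebra, and the usual group-like law then applies to a power of the iteration. The negative results concern the exact evaluation of fixed-point iterates. They do not restrict methods, such as Newton's, that approach the solution through other sequences.

Two cases are not settled here. For the minus sign we have treated only bijective operators, because the one-sided motion of the poles used in Lemma~\ref{norepeat} is special to the plus sign. For a nonbijective operator, Theorem~\ref{main} decides whether the degrees are bounded, but it does not give their rate of growth when they are unbounded.

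\end{document}
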